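# Rectangular Branch-and-Bound: Any Linear Complementarity Problem in $o(2^n)$ Expected Subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

We modify Al-Khayyal's branch-and-bound procedure for the linear complementarity problem of order $n$ so that rectangles are split at the origin, in a random order. The new procedure needs no assumption on the data: every run finds a solution or proves that none exists. On every instance, the expected number of linear programming subproblems is $O(2^n\log n/\sqrt n)$. In expectation, only $O(2^n/n)$ of them need a working basis of order greater than $\lceil 2\log_2 n\rceil+1$. The bound on the number of subproblems is within a factor $O(\log n)$ of the best possible for methods that fathom rectangles by convex relaxations of the complementarity condition.

**Key Words:** Linear Complementarity Problem, Branch-and-Bound, Bilinear Programming, Degeneracy.

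---

In [1], Al-Khayyal specializes the branch-and-bound algorithm of Al-Khayyal and Falk [3] to the linear complementarity problem (LCP). Given a real $n\times n$ matrix $M$ and a real $n$-vector $q$, this is the problem of finding $x$ and $y$ with

$$-Mx+y=q,\qquad x\ge 0,\qquad y\ge 0,\qquad x^Ty=0. \tag{1}$$

His procedure partitions a rectangle and bounds $x^Ty$ on each part by its convex envelope. He obtains two results. The subproblems can be solved with $n\times n$ working bases, and the procedure is finite provided that (1) is solvable and all its solutions are nondegenerate extreme points. No bound on the number of subproblems is given.

Enumerative methods [2, 9], which branch on the alternative $x_i=0$ or $y_i=0$, are finite without these hypotheses. For arbitrary data, the best bound we know of on the number of their subproblems is the size of the complete binary tree, which is of order $2^n$.

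In this paper we change the partitioning rule of [1] and obtain a randomized procedure that improves on both the results of [1] and the enumeration bound. For all real $M$ and $q$ it has the following properties.

* Every run is finite and gives the correct answer, also on degenerate and unsolvable problems.
* The expected number of subproblems is $O(2^n\log n/\sqrt n)$. If all basic feasible solutions are nondegenerate, it is $O(2^n\sqrt{\log n/n})$.
* Apart from an expected $O(2^n/n)$ subproblems, the working bases have order $O(\log n)$.
* The expected number of exact arithmetic operations is $O(2^n\sqrt n\log^3 n)$.

Expectations refer only to the random choices of the procedure, and all implied constants are absolute. We also show that methods which fathom rectangles by convex relaxations of the complementarity condition need a constant multiple of $2^n/\sqrt n$ subproblems on some instances. The presentation does not depend on [1]. Throughout, $n\ge2$ and

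$$\ell=\lceil 2\log_2 n\rceil .$$

## 1. Algorithmic Refinements

Write $z=(x,y)$, $A=[-M,\ I]$ and $P=\{z\ge0: Az=q\}$. The variables $x_i$ and $y_i$ form the $i$th *pair*. A nonnegative point is *complementary* if at least one variable of each pair is zero there. Thus the solutions of (1) are the complementary points of $P$.

A *pattern* is a set $D$ of variables containing at most one member of each pair. A pair is *fixed* if it meets $D$ and *free* otherwise. Let $t(D)=n-|D|$ be the number of free pairs, and put

$$L(D)=\{z: Az=q,\ z_j=0\text{ for } j\in D\},\qquad P(D)=P\cap L(D).$$

When $L(D)\ne\emptyset$, let $k(D)$ be its dimension. Clearly $t(D)\le k(D)\le n$.

Before the search begins we put the pairs in a uniformly random order. Independently, we toss a fair coin for each pair $i$ to select one of its variables as the *leading* variable $a_i$. The other variable is denoted by $a_i'$.

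The root of the tree is the nonnegative orthant, so no bounds on the solutions are required. Let $\Omega$ be a node of depth less than $n$, and let $i$ be the next pair in the order. The children of $\Omega$ are

$$\Omega^1=\{z\in\Omega: a_i=0\},\qquad \Omega^2=\{z\in\Omega: a_i>0,\ a_i'=0\}. \tag{2}$$

Each node is a rectangle, described by the pattern $D$ of variables set to zero and the set $J$ of variables required to be positive. We call a node *active* if it meets $P$. This term applies to all nodes of the complete tree, whether or not the search reaches them.

**The procedure.** Search the tree depth first, taking $\Omega^1$ before $\Omega^2$, and fathom every node that is not active. On reaching an active node $\Omega$ of depth $n$, return a point of $P\cap\Omega$. If no such node is reached, report that (1) has no solution.

To test a node, we keep $L(D)$ in the form $z=z^0+T\xi$, where $\xi$ consists of $k(D)$ of the variables. At the root, $\xi=x$. Passing to a child adds one linear equation in $\xi$. If this equation is inconsistent, the child is fathomed. Otherwise it either holds identically or eliminates one component of $\xi$. The update costs $O(n(k(D)+1))$ operations. With $\chi$ the incidence vector of $J$, the subproblem at the node is

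$$\begin{aligned}&\text{minimize}\quad \rho\\ &\text{subject to}\quad z^0+T\xi\ge(1-\rho)\chi,\qquad \xi\ge0,\quad \rho\ge0 .\end{aligned} \tag{3}$$

Degeneracy can affect a node in two ways. Both variables of a fixed pair may be forced to zero, and $k(D)$ may exceed $t(D)$. The next two lemmas show that the coin tosses limit both effects. For $P(D)\neq\emptyset$, let $Z(D)$ be the set of fixed pairs both of whose variables vanish throughout $P(D)$.

**Lemma 1** Fix the order of the pairs. Let $D$ be a pattern whose fixed pairs are the first $|D|$ in this order, and suppose $P(D)\ne\emptyset$. Then the unique node with pattern $D$ is active with probability $2^{-|Z(D)|}$.

**Proof** By convexity, $P(D)$ has a point at which every variable not vanishing throughout $P(D)$ is positive. Hence the node is active if and only if no variable of $J=\{a_i: a_i'\in D\}$ vanishes throughout $P(D)$. This holds exactly when, for each pair in $Z(D)$, the variable belonging to $D$ is the leading one. ∎

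**Lemma 2** The expected value of $\sum(3/2)^{k(D)}$, summed over all active nodes, is at most $4\cdot2^n$.

**Proof** Fix the order. Give an active node the weight $(3/2)^{k(D)-t(D)}$, and give all other nodes weight zero. The root has weight at most one.

Condition on the coins used down to a given depth, and consider an active node at that depth, with weight $\omega$ and next pair $i$. Call a variable *implied* if it vanishes throughout $L(D)$. An active child has weight $3\omega/2$ if the variable added to $D$ is implied, and weight $\omega$ otherwise. Moreover, $\Omega^2$ is not active when $a_i$ is implied.

If neither variable of pair $i$ is implied, the children therefore weigh at most $2\omega$ together. If both are implied, they weigh at most $3\omega/2$. If exactly one is implied, they weigh at most $3\omega/2$ when that variable is leading and at most $5\omega/2$ when it is not. In each case the expected total is at most $2\omega$.

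Consequently the expected total weight at depth $n-t$ is at most $2^{n-t}$. Multiplying by $(3/2)^t$ and summing over $t$ gives at most $2^n\sum_{t\ge0}(3/4)^t=4\cdot2^n$. ∎

**Theorem 3** A node with $L(D)\neq\emptyset$ is active if and only if problem (3) is feasible with optimal value less than one. In that case an optimal solution gives a point of $P\cap\Omega$. Problem (3) can be solved with working bases of order $k(D)+1$. For every $j\ge0$, the expected number of subproblems with $k(D)\ge j$ is at most

$$1+8\cdot2^n(2/3)^j .$$

In particular, the expected number that need a working basis of order greater than $\ell+1$ is $O(2^n/n)$.

**Proof** If $(\xi,\rho)$ is feasible and $\rho<1$, then $z^0+T\xi$ belongs to $P(D)$ and is positive on $J$. Conversely, a point of $P\cap\Omega$ satisfies (3) for every $\rho<1$ sufficiently close to one. The dual of (3) has $k(D)+1$ constraints besides sign restrictions, so the simplex method applied to the dual uses bases of that order.

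Every subproblem other than the root has an active parent whose value of $k$ is at least as large. By Lemma 2, the expected number of active nodes with $k(D)\ge j$ is at most $4\cdot2^n(2/3)^j$, and each has at most two children. Finally, $(2/3)^\ell\le(4/9)^{\log_2n}\le1/n$. ∎

## 2. Finite Convergence and the Size of the Tree

Call a pattern $D$ *spurious* for $P$ if $P(D)$ is nonempty but contains no complementary point. We first show that spurious patterns account for almost all the branching. We then transfer them to a nondegenerate polytope of slightly higher dimension, where they can be counted by their optimal vertices.

**Lemma 4** Every run of the procedure is finite and gives the correct answer. At most $n+1$ of the active nodes it examines have patterns that are not spurious.

**Proof** The tree is finite, and all points of a node of depth $n$ are complementary. Each complementary point of a node lies in exactly one of the children (2). A solution of (1) therefore determines a path of active nodes from the root to depth $n$. Thus, once the search enters a node containing a solution, it stops with a solution before leaving that subtree. This proves the first assertion.

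Now let $\Omega$ be an examined node with pattern $D$, and let $z^*\in P(D)$ be complementary. Suppose $z^*\notin\Omega$, and consider the branching at which the path of $z^*$ leaves the path to $\Omega$. The path to $\Omega$ cannot take $\Omega^1$ there, since $a_i\in D$ would give $z^*\in\Omega^1$. So it takes $\Omega^2$, and $z^*\in\Omega^1$. But then the search would have stopped inside $\Omega^1$, before reaching $\Omega$. Hence $z^*\in\Omega$, and $\Omega$ is the last node examined at its depth. ∎

For $P(D)\ne\emptyset$, let $\Sigma(D)$ be the set of variables that do not vanish throughout $P(D)$, and let $A_{\Sigma(D)}$ consist of the corresponding columns of $A$. Define the *defect* of $D$ by

$$\delta(D)=n-\operatorname{rank}A_{\Sigma(D)} .$$

The $n+t(D)$ columns outside $D$ have rank $n+t(D)-k(D)$, and $\Sigma(D)$ omits at most $2t(D)+|Z(D)|$ of them. Therefore

$$\delta(D)\le k(D)+t(D)+|Z(D)| . \tag{4}$$

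A perturbation of $q$ alone may destroy faces of positive defect, so we add dimensions as well. For an integer $e\ge0$, a *polytope of excess $e$* is a bounded set $Q=\{w\ge0: Bw=b\}$ such that

* $w$ consists of the $n$ pairs and $2e+1$ auxiliary variables,
* $B$ has $n+e+1$ rows, which are linearly independent, and
* every basic feasible solution is nondegenerate.

Exactly $n+e$ variables are zero at each vertex of $Q$. Complementary points, the faces $Q(D)$ and spurious patterns are defined as for $P$. The auxiliary variables belong to no pair and to no pattern. The polytope $Q$ is used only in the analysis.

**Lemma 5** For every integer $e\ge0$ there is a polytope $Q$ of excess $e$ such that every pattern that is spurious for $P$ and has defect at most $e$ is spurious for $Q$.

**Proof** Let $\mathcal D$ be the family of these patterns. For each $D\in\mathcal D$, choose $z^D\in P(D)$ positive on $\Sigma(D)$. Choose an $n\times e$ matrix $W$ such that $[A_{\Sigma(D)},\ W]$ has rank $n$ for all $D\in\mathcal D$. This is possible because each of the finitely many conditions fails only within the zero set of a nonzero polynomial in the entries of $W$. Let $\mathbf 1$ denote a vector of ones, and choose $R>0$ greater than every $\mathbf 1^Tz^D$. For $\eta\ge0$ consider the system

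$$Az+W(\theta-\theta')=q,\qquad \theta+\theta'=\eta\mathbf 1,\qquad \mathbf 1^Tz+\tau=R \tag{5}$$

in nonnegative variables $w=(z,\theta,\theta',\tau)$. Write it as $Bw=b_\eta$. The columns of $y$, $\theta'$ and $\tau$ form a nonsingular matrix, so the rows of $B$ are independent. For every right-hand side $b$, the set $Q_b=\{w\ge0:Bw=b\}$ is bounded.

For any pattern $E$, the vectors $b$ with $Q_b(E)\ne\emptyset$ form a finitely generated cone, which is closed. If $P(E)=\emptyset$, this cone does not contain $b_0$, because $\eta=0$ forces $\theta=\theta'=0$. Hence $b_0$ has an open neighborhood $U$ such that $Q_b(E)=\emptyset$ whenever $b\in U$ and $P(E)=\emptyset$. Fix $\eta>0$ with $b_\eta\in U$.

For $D\in\mathcal D$, the point

$$\bigl(z^D,\ \tfrac\eta2\mathbf 1,\ \tfrac\eta2\mathbf 1,\ R-\mathbf 1^Tz^D\bigr)$$

satisfies (5). The columns of its positive components have rank $n+e+1$. Indeed, the column of $\tau$ and the sums of corresponding columns of $\theta$ and $\theta'$ span the last $e+1$ coordinate directions, while $[A_{\Sigma(D)},\ W]$ has rank $n$. It follows that $Q_b(D)\ne\emptyset$ for all $D\in\mathcal D$ and all $b$ sufficiently near $b_\eta$.

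Choose such a $b$ in $U$ that lies in no subspace spanned by $n+e$ columns of $B$. Then $Q=Q_b$ is a polytope of excess $e$. For $D\in\mathcal D$, a complementary point of $Q(D)$ would belong to $Q(E)$ for some pattern $E\supseteq D$ with no free pair. Since $D$ is spurious for $P$, we have $P(E)=\emptyset$, and so $Q(E)=\emptyset$. Thus $D$ is spurious for $Q$. ∎

The next lemma is the main estimate. Its proof uses twice the fact that a randomly chosen face has at most one optimal vertex. The first use shows that about half the edges at a typical vertex are improving. The second shows that there are few such vertices that violate complementarity and are optimal for a pattern.

**Lemma 6** Let $Q$ be a polytope of excess $e\le3\ell$, and let $N_t$ be the number of its spurious patterns with $t$ free pairs. Then

$$\sum_{t=1}^{\ell}\frac{N_t}{\binom nt}=O\left(2^n\sqrt{\frac{(e+1)\ell}{n}}\right).$$

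**Proof** Since $N_t\le\binom nt2^{n-t}$, the sum is at most $2^n$. We may therefore assume that $n$ exceeds a suitable absolute constant.

Choose a linear function $h$ with distinct values at the vertices of $Q$. At a vertex $v$, the zero variables are the nonbasic ones. Increasing any one of them leads along an edge to another vertex, so its reduced cost is nonzero. Call the variable *improving* if this reduced cost is negative. For any set $E$ of variables, the optimality criterion of the simplex method gives:

$(*)$ The vertex $v$ is the minimizer of $h$ on $\{w\in Q:w_j=0\text{ for }j\in E\}$ if and only if $E$ contains only zero variables of $v$ and contains all the improving ones.

Call a pair *positive*, *ordinary* or *zero* at $v$ according as none, one or both of its variables vanish. We associate the following numbers with $v$:

* $r$, the number of positive pairs, called the *type* of $v$;
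* $s$, the number of zero pairs;
* $g$, the number of auxiliary variables equal to zero;
* $d$, the number of ordinary pairs whose zero variable is improving;
* $u$, the number of other ordinary pairs.

Counting pairs gives $u+d+r+s=n$, and counting zeros gives $u+d+2s+g=n+e$. Hence

$$s+g=e+r. \tag{6}$$

For each spurious pattern $D$ with $t\le\ell$ free pairs, charge $1/\binom nt$ to the minimizer of $h$ on $Q(D)$. This vertex is not complementary, and its positive pairs are free in $D$, so its type satisfies $1\le r\le\ell$. Let $c(v)$ be the total charge to $v$. We must bound $\sum_vc(v)$.

Fix a type $r$ in this range, and put

$$\Lambda=4\sqrt{n(e+r)\ell}\ \le\ 8\ell\sqrt n .$$

Call a vertex of type $r$ *balanced* if $|u-d|\le\Lambda$.

*Step 1: the charge to one vertex.* Suppose $c(v)>0$. By $(*)$, the improving variables of $v$ form a pattern. Let $m$ be their number, and let $s_0$ be the number of zero pairs containing none of them. Then

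$$d\le m\le d+s,\qquad u+m+s_0+r=n .$$

A pattern with minimizer $v$ leaves the $r$ positive pairs free and contains the $m$ improving variables. Once its other free pairs are chosen, at most $2^{s_0}$ possibilities remain. So at most $2^{s_0}\binom{n-r-m}{t-r}$ such patterns have $t$ free pairs. Using

$$\binom nt^{-1}=(n+1)\int_0^1p^t(1-p)^{n-t}\,dp$$

and summing over $t$ by the binomial theorem, we obtain

$$c(v)\le2^{s_0}(n+1)\int_0^1p^r(1-p)^m\,dp=2^{s_0}(n+1)\frac{r!\,m!}{(r+m+1)!}. \tag{7}$$

In the remaining steps, a *random pattern with parameter $p$* treats the pairs independently. Each pair is free with probability $p$, and each of its two variables is the one set to zero with probability $(1-p)/2$. An ordinary pair then meets the requirement of $(*)$ with probability $(1-p)/2$ if its zero variable is improving, and with probability $(1+p)/2$ otherwise.

*Step 2: unbalanced vertices.* Put two vertices of type $r$ in the same class if they have the same positive pairs, the same zero pairs and the same vanishing auxiliary variables. By (6), the number of classes is at most

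$$\binom nr\binom{n+2e+1}{e+r}\le(2n)^{e+2r}\le\exp\bigl(2(e+r)\ell\bigr).$$

Fix a class. Let $E$ consist of the variables of its zero pairs, its vanishing auxiliary variables, and a random pattern on its ordinary pairs with parameter $p=\Lambda/(2n)\le1/2$. By $(*)$, a vertex of the class is the minimizer on the face defined by $E$ with probability $2^{-u-d}(1+p)^u(1-p)^d$. These events are disjoint, so

$$\sum_{v\text{ in the class}}(1+p)^u(1-p)^d\le2^n .$$

If $u-d>\Lambda$, the corresponding term equals

$$(1-p^2)^{(u+d)/2}\left(\frac{1+p}{1-p}\right)^{(u-d)/2}\ge\exp(-np^2+p\Lambda)=\exp\bigl(4(e+r)\ell\bigr).$$

Replacing $h$ by $-h$ exchanges $u$ and $d$, and so handles the case $d-u>\Lambda$. Adding over the classes, we find at most $2^{n+1}\exp(-2(e+r)\ell)$ unbalanced vertices of type $r$. By (6) and (7), each has charge at most $2^{e+r}(n+1)$. Their total charge is therefore at most

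$$2^{n+1}(n+1)\exp\bigl(-(e+r)\ell\bigr)\le2^{n+1}(n+1)\,n^{-2r}. \tag{8}$$

*Step 3: balanced vertices.* Let $V$ be the set of balanced vertices of type $r$ with positive charge. Take a random pattern $D$ on all $n$ pairs, now with parameter $p=1/(6\Lambda)$. By $(*)$, a vertex $v\in V$ minimizes $h$ on $Q(D)$ with probability

$$p^r\left(\frac{1+p}2\right)^u\left(\frac{1-p}2\right)^m=2^{s_0-n}(3\Lambda)^{-r}(1+p)^u(1-p)^m .$$

Since $s\le4\ell\le\Lambda$, we have $m\le d+s\le u+2\Lambda$. Therefore

$$(1+p)^u(1-p)^m\ge(1-p^2)^u(1-p)^{2\Lambda}\ge1-np^2-2\Lambda p\ge\tfrac12 .$$

The events are again disjoint, this time across all classes. Hence

$$\sum_{v\in V}2^{s_0}\le2^{n+1}(3\Lambda)^r .$$

For $v\in V$ and $n$ large, we also have $m\ge d\ge(n-r-s-\Lambda)/2\ge n/3$. Thus (7) gives

$$c(v)\le\frac{2^{s_0}(n+1)\,r!}{(m+1)^{r+1}}\le3\cdot2^{s_0}\,r!\left(\frac3n\right)^r ,$$

and consequently

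$$\sum_{v\in V}c(v)\le6\cdot2^n\,r!\left(\frac{9\Lambda}n\right)^r. \tag{9}$$

It remains to sum over $1\le r\le\ell$. The bounds (8) add up to $O(2^n/n)$. For $r=1$, the bound (9) equals $216\cdot2^n\sqrt{(e+1)\ell/n}$. For $r\ge2$ it is at most $6\cdot2^n(72\ell^2/\sqrt n)^r$, and these terms add up to $O(2^n\ell^4/n)=O(2^n/\sqrt n)$. ∎

We can now prove the main result. For the operation count we use the following bound of Matoušek, Sharir and Welzl [14], which combines their algorithm with that of Clarkson [4]. The problem of finding the lexicographically least nonnegative solution of $\mu$ linear inequalities in $\nu$ variables can be solved with an expected number

$$O\Bigl(\nu^2\mu+\exp\bigl(O(\sqrt{\nu\ln\nu})\bigr)\Bigr) \tag{10}$$

of exact arithmetic operations.

**Theorem 7** Let $M$ be any real $n\times n$ matrix and $q$ any real $n$-vector. Every run of the procedure terminates, either with a solution of (1) or with the correct conclusion that there is none. Moreover:

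(a) The expected number of subproblems is $O(2^n\log n/\sqrt n)$.

(b) If every basic feasible solution of $Az=q$, $z\ge0$ is nondegenerate, the expected number of subproblems is $O(2^n\sqrt{\log n/n})$.

(c) If the subproblems are solved by the method giving (10), the expected number of exact arithmetic operations is $O(2^n\sqrt n\log^3n)$.

**Proof** Termination and correctness were shown in Lemma 4. Let $X$ be the number of active nodes whose patterns are spurious for $P$. By the same lemma, the procedure examines at most $X+n+1$ active nodes, and hence at most $1+2(X+n+1)$ nodes in all.

(a) By Lemma 2, the expected number of active nodes with $k(D)>\ell$ is at most $4\cdot2^n/n$. The tree has fewer than $2^{n+1}$ nodes, so by Lemma 1 the expected number of active nodes with $|Z(D)|>\ell$ is at most $2^{n+1}/n^2$.

Every other node counted by $X$ has $1\le t(D)\le k(D)\le\ell$, and $\delta(D)\le3\ell$ by (4). Its pattern is therefore spurious for the polytope $Q$ given by Lemma 5 with $e=3\ell$. This polytope does not depend on the random choices. A given pattern with $t$ free pairs occurs in the tree exactly when these pairs come last in the order, which has probability $1/\binom nt$. By Lemma 6, the expected number of the remaining nodes is at most

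$$\sum_{t=1}^\ell\frac{N_t}{\binom nt}=O\left(\frac{2^n\ell}{\sqrt n}\right).$$

(b) Every nonempty face $P(D)$ contains a basic feasible solution. By hypothesis this solution has $n$ positive variables, and their columns are independent, so $\delta(D)=0$. The argument for (a) now applies with $e=0$.

(c) Problem (3) has the form required for (10) when $\rho$ is listed as the first variable. The root costs $2^{o(n)}$ expected operations. Charge the work at every other node, including the update of $z^0$ and $T$, to its active parent.

Consider a parent with $k(D)=k$. By (10), its expected charge is $O(n\ell^2)$ if $k\le2\ell$, and is $O(n(5/4)^k)$ for every $k$. By (a), the parents with $k\le2\ell$ contribute $O(2^n\sqrt n\,\ell^3)$. For $k>2\ell$, the inequality $(5/6)^4<1/2$ gives

$$n(5/4)^k\le n(5/6)^{2\ell}(3/2)^k\le(3/2)^k .$$

By Lemma 2, these parents contribute $O(2^n)$. ∎

## 3. A Lower Bound

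We now show that no other choice of splitting points, branching indices or search order can improve Theorem 7(a) by more than a logarithmic factor. By a rectangle we mean any product of $2n$ intervals, not necessarily closed or bounded. Call a rectangle *fathomable* if the convex hull of its complementary points does not meet $P$.

Suppose a method discards a rectangle $\Omega$ only when some convex set containing the complementary points of $\Omega$ misses $P$. Then every discarded rectangle is fathomable. On an unsolvable problem, this describes the procedure of [1], where the convex set is the part of $\Omega$ on which the convex envelope of $x^Ty$ is at most zero. It also describes our procedure and enumeration with linear programming feasibility tests, where the convex set is $\Omega$ itself. To prove unsolvability, such a method must cover the complementary points of its initial rectangle by fathomable rectangles. The following instance adapts an integer program of Jeroslow [8].

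**Theorem 8** Let $n\ge3$, and let $m$ be the largest odd integer not exceeding $n-2$. There is an unsolvable LCP of order $n$ with integer data for which every family of fathomable rectangles covering the complementary points of $[0,1]^{2n}$ has at least

$$\binom m{(m-1)/2}$$

members. This number is at least a positive constant multiple of $2^n/\sqrt n$.

**Proof** Define $M$ and $q$ by

$$y_i=1-x_i\quad(i\le m),\qquad y_{m+1}=2\sum_{i\le m}x_i-m,\qquad y_{m+2}=m-2\sum_{i\le m}x_i ,$$

together with $y_n=0$ if $n=m+3$. A solution would have $x_i\in\{0,1\}$ for $i\le m$ and $\sum_{i\le m}x_i=m/2$, which is impossible.

For $K\subseteq\{1,\dots,m\}$, let $z^K$ have $(x_i,y_i)=(1,0)$ for $i\in K$, $(x_i,y_i)=(0,1)$ for the other $i\le m$, and all remaining components zero. These points are complementary and lie in $[0,1]^{2n}$.

Suppose a rectangle contains $z^K$ and $z^{K'}$ for two different sets of size $(m-1)/2$. It then contains $z^{K\cup K'}$, since each component of this point agrees with that of $z^K$ or $z^{K'}$. As $|K|<m/2<|K\cup K'|$, the segment from $z^K$ to $z^{K\cup K'}$ has a point with $\sum_{i\le m}x_i=m/2$. This point belongs to $P$, so the rectangle is not fathomable. Each set of size $(m-1)/2$ therefore needs its own rectangle. The last assertion follows from Stirling's formula. ∎

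## 4. Concluding Remarks

The closest algorithms to ours are the enumerative methods of Al-Khayyal [2] and of Júdice and Mitra [9]. The strict inequality in (2) is an essential difference. Consider the unsolvable problem

$$y_i=x_i\quad(i<n),\qquad y_n=\sum_{i<n}x_i-1 .$$

If some pair $i<n$ is free, then $P(D)$ contains the point with $x_i=y_i=1$ and all other components zero. A method that branches on the closed alternatives $x_i=0$ and $y_i=0$, and fathoms only infeasible nodes, thus has at least $2^{n-1}$ leaves under every branching rule.

Much faster algorithms are known for special matrices. These include a randomized $O(1.4143^n)$ algorithm for P-matrices [7] and recent interior point algorithms whose running times depend on the handicap of a sufficient matrix [6, 13]. They do not decide the solvability of arbitrary instances.

The closest counting results concern the Boolean cube. O'Neil [16] determined how many of its edges a hyperplane can cut. Kane [11] proved that an intersection of $\mu$ halfspaces has average sensitivity $O(\sqrt{n\log\mu})$. Kolpakov and Posypkin [12] bound the size of branch-and-bound trees for knapsack problems. Lemma 6 is a counterpart of Kane's estimate for polytopes whose complementary faces need not form a cube, and it shares with his proof the use of a tail bound on the imbalance between improving and non-improving directions. Counting faces by their lowest vertices comes from McMullen [15] and Kalai [10]. The treatment of implied variables in Lemma 2 resembles the coding argument of Paturi, Pudlák and Zane [17].

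The results on the cube do not extend to mixed 0-1 programs with $n$ continuous variables, the class in which the LCP is usually reformulated. For example, the constraints $w_i\le x_i$, $w_i\le1-x_i$ and $\sum_iw_i\ge1/2$, with $x$ binary, force a complete tree under branching on variables (compare [5]). What rules out such behavior for the LCP is that it has as many independent equations as pairs. This fact enters the proof through (6).

The saving over complete enumeration is a polynomial factor, as Theorem 8 shows it must be for this class of methods. That theorem does not cover cutting planes derived from the equations and the complementarity condition together. Our bounds are asymptotic, their constants have not been optimized, and we report no computational tests. We leave open whether the logarithm in Theorem 7(a) can be removed, and whether a deterministic branching rule with polynomial work per node can achieve $o(2^n)$ subproblems.

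## References

[1] Al-Khayyal, F. A., "Jointly Constrained Bilinear Programming: The Linear Complementarity Problem," Report PDRC 86-13, Georgia Institute of Technology (1986).

[2] Al-Khayyal, F. A., "An Implicit Enumeration Procedure for the General Linear Complementarity Problem," *Mathematical Programming Study*, **31**, 1-20 (1987).

[3] Al-Khayyal, F. A., and Falk, J. E., "Jointly Constrained Biconvex Programming," *Mathematics of Operations Research*, **8**, 273-286 (1983).

[4] Clarkson, K. L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," *Journal of the ACM*, **42**, 488-499 (1995).

[5] Dadush, D., and Tiwari, S., "On the Complexity of Branching Proofs," *Proceedings of the 35th Computational Complexity Conference* (2020).

[6] E.-Nagy, M., and Végh, L. A., "Handicap Reduction for Linear Complementarity Problems," arXiv:2605.10701 (2026).

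[7] Fearnley, J., Gordon, S., Mehta, R., and Savani, R., "End of Potential Line," arXiv:1804.03450 (2018).

[8] Jeroslow, R. G., "Trivial Integer Programs Unsolvable by Branch-and-Bound," *Mathematical Programming*, **6**, 105-109 (1974).

[9] Júdice, J. J., and Mitra, G., "An Enumerative Method for the Solution of Linear Complementarity Problems," Report TR/04/83, Brunel University (1983).

[10] Kalai, G., "A Simple Way to Tell a Simple Polytope from Its Graph," *Journal of Combinatorial Theory, Series A*, **49**, 381-383 (1988).

[11] Kane, D. M., "The Average Sensitivity of an Intersection of Half Spaces," arXiv:1309.2987 (2013).

[12] Kolpakov, R. M., and Posypkin, M. A., "Upper and Lower Bounds for the Complexity of the Branch and Bound Method for the Knapsack Problem," *Discrete Mathematics and Applications*, **20**, 95-112 (2010).

[13] Ma, H., Végh, L. A., and Vladu, A., "Newton Steps Are Faster for Linear Complementarity Problems," arXiv:2611.07815 (2026).

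[14] Matoušek, J., Sharir, M., and Welzl, E., "A Subexponential Bound for Linear Programming," *Algorithmica*, **16**, 498-516 (1996).

[15] McMullen, P., "The Maximum Numbers of Faces of a Convex Polytope," *Mathematika*, **17**, 179-184 (1970).

[16] O'Neil, P. E., "Hyperplane Cuts of an n-Cube," *Discrete Mathematics*, **1**, 193-195 (1971).

[17] Paturi, R., Pudlák, P., and Zane, F., "Satisfiability Coding Lemma," *Chicago Journal of Theoretical Computer Science*, Article 11 (1999).
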